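# Hard Thresholding Pursuit Attains the Computational Threshold of Exact Sparse Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Li and Zhang (2016) gave conditions under which Hard Thresholding Pursuit (HTP) returns the global minimizer of an $\ell_0$-constrained convex loss. They assume that this minimizer has a margin, which in statistical models is usually obtained from a lower bound on the signal. We show that the randomness of sampling supplies a margin by itself.

For a class of smooth convex losses and i.i.d. data, HTP returns the exact $k$-sparse empirical minimizer in $O(\log n)$ iterations once the sample size $n$ exceeds $k^2$ by polylogarithmic factors. No signal strength is assumed and the data may be discrete. The class contains logistic regression with independent features. The exponent 2 is optimal: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm succeeds on the same class when $k\le n\le k^2$. For Gaussian regression with Gaussian coefficients, a nearly linear sample size suffices. The main tool is an isolation inequality that holds for empirical minimizers over arbitrary sets.

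## 1 Introduction

Sparse learning selects a few features out of many by fitting a sample. Given i.i.d. observations $Z_1,\dots,Z_n$ and a loss $\ell$ that is convex in the parameter, the best $k$-sparse fit solves

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n\ell(x;Z_i)\quad\text{s.t. }\|x\|_0\le k. \tag{1}$$

This problem is NP-hard in the worst case (Natarajan, 1995). HTP (Foucart, 2011; Yuan et al., 2014) is a standard heuristic for it and is known to estimate sparse parameters accurately (Jain et al., 2014). Much less is known about when it solves (1).

### 1.1 An open problem: exact recovery without a signal condition

Let $x^\star$ minimize (1). Yuan et al. (2016) analyze exact recovery of $x^\star$ through two quantities:

- the margin between the smallest nonzero entry of $x^\star$ and the largest entry of $\nabla f(x^\star)$;
- the objective gap between $x^\star$ and the best competing support.

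An *x-min condition*, requiring $k$ coefficients well above the noise level, controls both. That condition fails when some effects are weak or when $k$ exceeds the true sparsity. Many supports then compete, and the sample decides among them. We ask how many samples make (1) exactly solvable in this situation, for general losses.

We study HTP with a step-size that matches the local curvature.

> **Algorithm 1: HTP.** Set $x^{(0)}=0$ and $\eta_0=1$. For $t=1,2,\dots$:
>
> (S1) Compute $u^{(t-1)}=x^{(t-1)}-\eta_{t-1}\nabla f(x^{(t-1)})$.
>
> (S2) Let $F^{(t)}$ index its $k$ largest absolute entries.
>
> (S3) Let $x^{(t)}$ minimize $f$ over vectors supported on $F^{(t)}$.
>
> (S4) Set $\eta_t=1/\partial_{jj}f(x^{(t)})$ for any $j\notin F^{(t)}$.
>
> Stop when $F^{(t)}=F^{(t-1)}$.

### 1.2 Overview of results

Proposition 1 shows that an empirical minimizer over any set is separated from its competitors. Theorem 1 uses it to prove that HTP solves (1) exactly when $k$ is slightly below $\sqrt n$. Theorem 2 proves hardness for the same class when $k\ge\sqrt n$. Theorem 3 shows that in Gaussian regression only the weak coefficients incur the quadratic cost.

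**Table 1:** Exact solution of (1). Polylogarithmic factors are omitted.

| Result | Loss | Margin or x-min assumed | Conclusion |
|---|---|---|---|
| Yuan et al. (2016) | General | Yes | HTP is exact |
| **Theorem 1** | Regular (Definition 1) | No | HTP is exact if $n\gg k^2$ |
| **Theorem 2** | Regular | No | Intractable if $k\le n\le k^2$ |
| **Theorem 3** | Gaussian least squares | For all but $s$ entries | HTP is exact if $n\gg k+s^2$ |

### 1.3 Notation and organization

We write $R(x)=\mathbb E\,\ell(x;Z)$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The minimizer of $f$ over vectors supported on $F$ is $x^F$. Throughout, $p\ge3k$ and

$$\nu=n^{-1/2},\qquad \delta=k\nu,\qquad L=\log(np).$$

The letter $C$ denotes universal constants. Given the parameter $K$ below, $a\lesssim b$ means $a\le(KL)^Cb$.

Section 2 states the general results and §3 applies them. All proofs are in the appendices.

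## 2 An Exact Recovery Analysis for Sampled Losses

**Definition 1 (Regularity).** Let $\ell(\cdot;Z)$ be convex and twice continuously differentiable, and let $K\ge2$. The problem is *$K$-regular* if there is a $k$-sparse $\bar x$ such that the following hold for all $i,j$ and all $x,x'\in\mathcal B:=\{x:\|x-\bar x\|_1\le1\}$.

- **(R1) Approximate sparsity.** $|\partial_jR(\bar x)|\le K\nu$.
- **(R2) Tails.** The variables $\partial_j\ell(\bar x;Z)$ and $\partial_{ij}\ell(\bar x;Z)$ have $\psi_2$-norm at most $K$, and $\|\partial_{ij}\ell(x;Z)-\partial_{ij}\ell(x';Z)\|_{\psi_2}\le K\|x-x'\|$.
- **(R3) Curvature.** $v^\top\nabla^2R(x)v\ge\|v\|^2/K$ for all $2k$-sparse $v$. For some $K$-Lipschitz function $c:\mathcal B\to[1/K,K]$,
$$|\partial_{ij}R(x)-c(x)\mathbf 1\{i=j\}|\le K(\nu+|x_i|+|\bar x_i|).$$
- **(R4) Noise.** The variables $\partial_i\ell(\bar x;Z)$ and, for $i\ne j$, $\partial_i\ell(\bar x;Z)\pm\partial_j\ell(\bar x;Z)$ have variance at least $1/K$.
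- **(R5) Start.** $\|\partial_j\ell(0;Z)\|_{\psi_2}\le K$ and $|\partial_jR(0)|\ge|\bar x_j|/K$. If $\bar x_j=0$, then $|\partial_jR(0)|\le K\nu$.

The entries of $\bar x$ may be arbitrarily small, and (R1) allows dense weak effects. The substantive restriction is (R3), which says that features with small coefficients are nearly uncorrelated with the others. The restricted condition number need not be close to one.

### 2.1 Preliminary: isolation of empirical minimizers

This subsection needs neither convexity nor regularity. Let $\mathcal X$ be any set on which the extrema below are measurable and integrable, and let $\hat x$ minimize $f$ over $\mathcal X$. Using fresh observations $Z_{n+1},Z_{n+2},\dots$, define

$$\Xi_m(x)=\sum_{i=n+1}^{n+m}\big(\ell(x;Z_i)-R(x)\big),$$

$$G_m=nf(\hat x)-\mathbb E\Big[\inf_{\mathcal X}(nf+\Xi_m)\,\Big|\,Z_1,\dots,Z_n\Big].$$

Thus $G_m$ is the expected gain from re-optimizing after $m$ centered losses are added. The complexity of $\mathcal X$ is measured by

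$$\mathfrak d=n\,\mathbb E\sup_{\mathcal X}(R-f).$$

**Proposition 1.** *Let $0<\epsilon<1$ and let $T>0$ satisfy $T\ge\mathfrak d\log_2(2n)/\epsilon$. With probability at least $1-\epsilon$:*

*(a) $G_m\le Tm/n$ for every power of two $m\in[1,n]$.*

*(b) For $x\in\mathcal X$, let $\sigma^2$ and $\kappa$ be the variance and kurtosis of $\ell(x;Z)-\ell(\hat x;Z)$ under a fresh $Z$, and put $\rho=\sigma/(4\sqrt\kappa)$. Every $x$ with $\rho\ge2T/n$ satisfies*

$$f(x)-f(\hat x)\ge\tfrac16\min\{\rho/\sqrt n,\ \rho^2/T\}.$$

**Remark 1.** A near-tie offers a gain of order $\sqrt m$, whereas (a) permits only a gain linear in $m$. Part (b) applies this to one competitor. Theorem 1 applies it to many exchanges of coordinates at once.

### 2.2 Main results: the threshold for exact recovery

**Theorem 1.** *For every $K$-regular problem, with probability at least*

$$1-(KL)^C\,(k^2/n)^{1/4},$$

*problem (1) has a unique minimizer $x^\star$, and Algorithm 1 stops at $x^\star$ within $2\log_2n+4$ iterations.*

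*On the same event, the conclusion also holds for any step-sizes with $|1/\eta_t-c(x^{(t)})|\le K\nu$, and for any first support $F^{(1)}$ outside which $|\bar x_j|\le K\nu$.*

**Remark 2.** The theorem concerns the minimizer of the NP-hard problem. Its support may differ from that of $\bar x$, which need not be identifiable. The case $\bar x=0$ is included.

**Theorem 2.** *Let $k=k(n)$ be computable in time polynomial in $n$, with $\sqrt n\le k\le n$, and let $p=3k$. Suppose a randomized polynomial-time algorithm, given the sampled losses, solves (1) with probability at least $2/3$ for every $K$-regular problem with quadratic losses and $\nabla^2R=I$.*

*(a) If $K=n^\epsilon$ for some fixed $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $K=(\log n)^C$ for a sufficiently large universal $C$, then 3-SAT on $q$ variables has a randomized algorithm running in time $2^{O(\sqrt q)}$. This contradicts the randomized Exponential Time Hypothesis.*

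**Remark 3.** For $K$ as in (b), the two theorems locate the transition at $n=k^2$ up to polylogarithmic factors. In the hard instances the population problem is separable, and the empirical condition number is $1+O(n^{-1/2})$. Sampling alone creates the difficulty.

### 2.3 Comparison against prior results

- **Exact recovery.** Support guarantees for thresholding and splicing methods assume an x-min condition (Shen & Li, 2017; Zhu et al., 2020). Exactness results for relaxations require a margin or small noise (Pilanci et al., 2015; Carlsson et al., 2020; Cifuentes & Li, 2026). Integer programming is exact but has no polynomial time bound (Bertsimas & Van Parys, 2020). Theorem 1 derives the margin from the sampling process.
- **Hardness.** Known lower bounds for sparse regression use poorly conditioned designs (Foster et al., 2015; Lin et al., 2026). Gaps between $k$ and $k^2$ samples for testing, certification and estimation rest on average-case conjectures (Berthet & Rigollet, 2013; Ding et al., 2021; Kelner et al., 2024). Theorem 2 obtains such a gap for exact optimization from worst-case assumptions.
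- **Techniques.** Classical isolation lemmas perturb the coefficients of a linear objective independently (Mulmuley et al., 1987; Beier & Vöcking, 2006). Caponnetto and Rakhlin (2006) showed that near-minimizers over a Donsker class cluster together. Proposition 1 is a finite-sample inequality in that spirit, and its averaging step adapts an argument of Mak et al. (1999). The comparison of small coefficients with large gradients follows Beck and Eldar (2013) and Yuan et al. (2016).

## 3 Applications to Statistical Learning Models

### 3.1 Logistic and linear regression

Let $Z=(\phi,y)$ and fix $B\ge1$. Assume the features $\phi_j$ are independent with mean zero and variance one, and are either all bounded by $B$ or all standard Gaussian. Let $\bar x$ be any $k$-sparse vector with $\|\bar x\|\le B$. Take $\ell(x;Z)=g(\phi^\top x)-y\,\phi^\top x$ in one of two models.

- *Logistic:* $g(t)=\log(1+e^t)$, $y\in\{0,1\}$ and $\mathbb E[y\mid\phi]=g'(\phi^\top\bar x)$.
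- *Linear:* $g(t)=t^2/2$ and $y=\phi^\top\bar x+\xi$, where $\mathbb E[\xi\mid\phi]=0$, $\operatorname{Var}(\xi\mid\phi)\ge1/B$ and $\|\xi\|_{\psi_2}\le B$.

**Corollary 1.** *In both models, the conclusions of Theorem 1 hold with $K=C_BL$, where $C_B$ depends only on $B$.*

In particular, best subset selection in logistic regression with independent binary features is exactly solvable when $n\ge k^2\operatorname{polylog}(np)$, however weak the effects are.

### 3.2 Gaussian regression with few weak coefficients

Now let $\phi\sim N(0,I_p)$, and let $\xi\sim N(0,1)$ be independent of it. The $k$-sparse vector $\bar x$ may have any norm. Put

$$\lambda=C_1\sqrt{L/n},\qquad s=k-\#\{j:|\bar x_j|\ge20\lambda\},$$

where $C_1$ is a large universal constant.

**Theorem 3.** *Suppose $n\ge CkL$. With probability at least $1-L^C((s^2+1)/n)^{1/4}$, HTP with the constant step-size $n/(n-k)$ stops at the unique minimizer of (1) within $O(\log(n+\|\bar x\|))$ iterations.*

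**Remark 4.** In the simulations of Yuan et al. (2016), the nonzero coefficients are standard Gaussian. With $k$ such coefficients, $\mathbb E s\le Ck\lambda$. By Jensen's inequality the failure probability is then at most $L^C(\sqrt{k/n}+n^{-1/4})$. So $n=k\operatorname{polylog}(p)$ samples suffice, although the smallest coefficient stays below the noise level until $n$ is of order $k^2$.

## 4 Conclusions

On regular problems, exact sparse risk minimization becomes tractable at about $k^2$ samples, and HTP attains this threshold without a signal condition. The powers of $K$ and $L$ have not been optimized. The lower bound uses quadratic losses with correlated gradient noise, so it does not settle the complexity of Gaussian or logistic regression with arbitrary weak signals below $k^2$ samples.

## A Technical Lemmas

**Lemma 1.** *Let $X$ be a sum of $m$ i.i.d. centered variables with variance $\sigma^2$ and kurtosis $\kappa$. Then $\mathbb E\max(X,0)\ge\sqrt m\,\sigma/(4\sqrt\kappa)$.*

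*Proof.* We have $\mathbb EX^4\le3m^2\kappa\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, and $\mathbb E\max(X,0)=\mathbb E|X|/2$. ∎

In the rest of Appendix A and in Appendix C, the problem is $K$-regular. We assume $\delta\le(KL)^{-C_0}$, since otherwise Theorem 1 is vacuous. All exponents hidden by $\lesssim$ are fixed before $C_0$. Any quantity that is $\lesssim\sqrt\delta$ can therefore be made smaller than any prescribed power of $1/(KL)$.

**Lemma 2.** *Let $\Xi$ be a sum of $m$ independent centered losses. The quantities*

$$\|\nabla\Xi(\bar x)\|_\infty,\qquad\|\nabla\Xi(0)\|_\infty,\qquad M(\Xi):=\sup_{x\in\mathcal B}\max_{i,j}|\partial_{ij}\Xi(x)|$$

*are $\lesssim\sqrt m$, both in expectation and jointly with probability at least $1-1/n$.*

*Proof.* At the fixed points $\bar x$ and $0$, use Hoeffding's inequality and a union bound. For the supremum, use Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). It states that if $\|X_x-X_{x'}\|_{\psi_2}\le K'\|x-x'\|$ on $\mathcal B$, then with probability at least $1-2e^{-t^2}$,

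$$\sup_{x,x'\in\mathcal B}|X_x-X_{x'}|\le CK'\big(w(\mathcal B)+t\operatorname{diam}\mathcal B\big).$$

Here the Gaussian width satisfies $w(\mathcal B)\le\sqrt{2\log(2p)}$. Apply this to each $\partial_{ij}\Xi$ with $K'=CK\sqrt m$ and take a union bound. Integrating the tails bounds the expectations. ∎

Let $\mathcal E$ be the event of Lemma 2 for $\Xi=n(f-R)$. Lemmas 3–5 are stated on $\mathcal E$. There $\|\nabla f(\bar x)\|_\infty\le g_0$ for a deterministic $g_0\lesssim\nu$. Also, for $x\in\mathcal B$ and $2k$-sparse $v$,

$$|\partial_{ij}f(x)-c(x)\mathbf 1\{i=j\}|\lesssim\nu+|x_i|+|\bar x_i|,\tag{2}$$

$$v^\top\nabla^2f(x)v\ge\|v\|^2/(2K).\tag{3}$$

Inequality (3) holds because the sampling error is $\lesssim\nu\|v\|_1^2\le2\delta\|v\|^2$.

In Appendices A and C, set

$$\lambda=3Kg_0+\nu,\qquad S=\{i:|\bar x_i|>4\lambda\}.$$

Call $j$ *null* if $\bar x_j=0$. A $k$-set that omits a non-null index must contain a null one. By (R5), every $j\notin F^{(1)}$ therefore has $|\bar x_j|\le\beta$ for a deterministic $\beta\lesssim\nu$. Enlarge $\beta$ so that $\beta\ge\max(4\lambda,K\nu)$. Call a $k$-set $F$ *admissible* if $\|\bar x_{F^c}\|_\infty\le\beta$.

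**Lemma 3.** *Problem (1) has a minimizer. For admissible $F$, the vector $x^F$ exists and is unique. Every minimizer of (1) and every such $x^F$ satisfies $\|x-\bar x\|_1\lesssim\delta$.*

*Proof.* Take $x_0=\bar x$ for (1), and $x_0=\bar x_F$ for the restricted problem. In both cases $\|x_0-\bar x\|_1\le k\beta\lesssim\delta$. Applying (2) to the Hessian columns indexed by $F^c$ gives $\|\nabla f(x_0)\|_\infty\lesssim\nu+\beta+\nu k\beta\lesssim\nu$.

Let $x$ be feasible with $f(x)\le f(x_0)$. Set $h=t(x-x_0)$, where $t\le1$ is maximal subject to $\|h\|_1\le1/2$. Convexity gives $f(x_0+h)\le f(x_0)$. By (3),

$$\frac{\|h\|_1^2}{8Kk}\le\frac{\|h\|^2}{4K}\le\|\nabla f(x_0)\|_\infty\|h\|_1.$$

Hence $\|h\|_1\lesssim\delta$, which forces $t=1$. Compactness gives existence, and (3) gives uniqueness on $F$. ∎

Fix any minimizer $x^\star$ and a $k$-set $F^\star\supseteq\operatorname{supp}(x^\star)$. Then $\nabla f(x^\star)$ vanishes on $F^\star$. Put

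$$c^\star=c(x^\star),\qquad u^\star=x^\star-\nabla f(x^\star)/c^\star.$$

List the values $|u_i^\star|$ as $a_1\le\dots\le a_k$ on $F^\star$, and as $b_1\ge b_2\ge\cdots$ outside it.

Call a step $\eta$ *valid* at $x$ if $|1/\eta-c(x)|\lesssim\nu$. By (2), step (S4) is valid whenever the current support is admissible.

**Lemma 4.** *Let $x$ be $x^\star$ or $x^F$ with $F$ admissible. Let $u=x-\eta\nabla f(x)$ with $\eta$ valid. Then*

$$|u_i-\bar x_i+\eta\,\partial_if(\bar x)|\lesssim\delta(\nu+|\bar x_i|+|x_i|),\tag{4}$$

$$|u_i-\bar x_i|\le\lambda+|\bar x_i|/4.\tag{5}$$

*The top $k$ indices of $|u|$ contain $S$, and $|u_i|\le6\lambda$ outside $S$. Moreover, $b_1\le2a_1$ and $S\subseteq F^\star$.*

*Proof.* Let $H$ and $\bar c$ be the averages of $\nabla^2f$ and $c$ on the segment $[\bar x,x]$. Then

$$u-\bar x+\eta\nabla f(\bar x)=(I-\eta H)(x-\bar x).$$

Since $|1-\eta\bar c|\lesssim\delta$, inequality (2) and Lemma 3 give (4).

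We have $x_i\in\{0,u_i\}$ and $\eta\le2K$. So (4) implies

$$|u_i-\bar x_i|\le2Kg_0+\tfrac1{10}\big(\nu+2|\bar x_i|+|u_i-\bar x_i|\big),$$

which gives (5). Thus $|u_i|>2\lambda$ on $S$, $|u_i|\le6\lambda$ outside $S$, and $|u_i|\le\lambda$ on null indices. At most $k$ indices are non-null, so the top $k$ contain $S$.

Suppose $i\notin F^\star$ and $j\in F^\star$ satisfy $|u_i^\star|>2|x_j^\star|$. By Lemma 3 and (5), the numbers $|\bar x_i|,|u_i^\star|,|x_j^\star|,|\bar x_j|$ are all $\lesssim\delta$. Consider the feasible move $h=u_i^\star e_i-x_j^\star e_j$. Along it, (2) bounds the Hessian on $\{i,j\}$ by $\frac65c^\star I$. Therefore

$$f(x^\star+h)-f(x^\star)\le-c^\star(u_i^\star)^2+\tfrac34c^\star(u_i^\star)^2<0,$$

a contradiction. This proves $b_1\le2a_1$. If $F^\star$ omitted an index of $S$, it would contain a null index, giving $b_1>2\lambda\ge2a_1$. ∎

**Lemma 5.** *There is a deterministic $\mu$ with $\nu\le\mu\lesssim\nu$ such that the following holds. Let $F\supseteq S$ be a $k$-set, $W=F\triangle F^\star$ and $v=x^F-x^\star$. Let $u=x^F-\eta\nabla f(x^F)$ with $\eta$ valid. Then*

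$$\|(u-u^\star)_{S^c}\|_\infty\le\mu\,(\|v_W\|_1+a_1).$$

*Proof.* Let $H$ and $\bar c$ be the averages on $[x^\star,x^F]$. By (2) and Lemma 4, every row $i\notin S$ satisfies $|H_{ij}-\bar c\,\mathbf 1\{i=j\}|\lesssim\nu$.

On $U=F\cap F^\star$ both gradients vanish, so $H_{UU}v_U=-H_{UW}v_W$. Since $W\subseteq S^c$, inequality (3) gives

$$\|v_U\|_1\le\sqrt k\,\|v_U\|\lesssim k\nu\|v_W\|_1.$$

Hence $\|v\|_1\le2\|v_W\|_1$. Next,

$$u-u^\star=(I-\eta H)v+(1/c^\star-\eta)\nabla f(x^\star).$$

Both $|1-\eta\bar c|$ and $|1/c^\star-\eta|$ are $\lesssim\nu+\|v\|_1$. For $i\notin S$, it follows that

$$|u_i-u_i^\star|\lesssim\nu\|v\|_1+(\nu+\|v\|_1)\big(|v_i|+|\partial_if(x^\star)|\big).$$

By Lemma 4, the last factor is both $\lesssim\nu$ and $\lesssim\|v\|_1+a_1$. Use the first bound on the term with $\|v\|_1$ and the second on the term with $\nu$. ∎

## B Proof of Proposition 1

**Part (a).** Evaluating the infimum at $\hat x$ shows that $G_m\ge0$. For an $n$-subset $I$ of $\{1,\dots,n+m\}$, let $f_I$ be the empirical risk on $I$. The function $nf+\Xi_m$ is the average over all such $I$ of $nf_I+m(f_I-R)$.

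The infimum of an average is at least the average of the infima, and each $f_I$ has the law of $f$. Hence

$$\mathbb E\inf(nf+\Xi_m)\ge\mathbb E\inf\big(nf+m(f-R)\big)\ge n\,\mathbb E\inf f-m\mathfrak d/n.$$

So $\mathbb EG_m\le m\mathfrak d/n$. Apply Markov's inequality to each of the at most $\log_2(2n)$ values of $m$.

**Part (b).** Let $\Delta=f(x)-f(\hat x)$ and $X=\Xi_m(\hat x)-\Xi_m(x)$. Moving from $\hat x$ to $x$ whenever $X>0$ gives $G_m\ge\sqrt m\,\rho-n\Delta$, by Lemma 1.

Take the largest power of two $m\le\min\{n,(n\rho/2T)^2\}$. Then $Tm/n\le\sqrt m\,\rho/2$, so (a) gives

$$n\Delta\ge\frac{\sqrt m\,\rho}2\ge\frac{\rho}{2\sqrt2}\min\Big\{\sqrt n,\frac{n\rho}{2T}\Big\}.\qquad∎$$

## C Proof of Theorem 1

The proof has three steps. Steps (a) and (b) show that, outside an event of probability $\lesssim\sqrt\delta$,

$$a_1\ge\nu\sqrt\delta\quad\text{and}\quad a_d-b_d\ge24\mu d\,a_1\quad(1\le d\le k).\tag{6}$$

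Step (c) shows that (6) forces HTP to reach $x^\star$.

**Step (a): if the margin fails, then $a_1$ is small.** Work on $\mathcal E$, and suppose $a_d-b_d<24\mu da_1$ for some $d$. Then $a_j-b_j<24\mu da_1$ for all $j\le d$. Since $b_j\le6\lambda$ and $24\mu k\le1/2$, we have $a_j\le12\lambda$ for these $j$.

Let $i_j\in F^\star$ and $o_j\notin F^\star$ be the indices carrying $a_j$ and $b_j$. With $\operatorname{sign}(0)=1$, define

$$h_j=a_j\operatorname{sign}(u^\star_{o_j})e_{o_j}-x^\star_{i_j}e_{i_j},\qquad h_J=\sum_{j\in J}h_j,\qquad\alpha=\sum_{j\le d}a_j.$$

For every $J\subseteq\{1,\dots,d\}$, the vector $x^\star+h_J$ is $k$-sparse, and $\|h_J\|_1\le2\alpha\lesssim\delta$.

*These exchanges are cheap.* By (5), the entries of $\bar x$ at all the indices $i_j,o_j$ are $\lesssim\nu$. Taylor's formula, (2) and the Lipschitz property of $c$ give

$$\Big|f(x^\star+h_J)-f(x^\star)-c^\star\sum_{j\in J}a_j(a_j-b_j)\Big|\lesssim\nu\|h_J\|_1^2+\|h_J\|^3.$$

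Now $\|h_J\|^3\le12\lambda\|h_J\|_1^2$ and $da_1\le\alpha$. Therefore

$$f(x^\star+h_J)-f(x^\star)\lesssim\nu\alpha^2\quad\text{for all }J.\tag{7}$$

*The gain from re-optimizing is limited.* Choose a deterministic $r\lesssim\delta$ large enough that

$$\mathcal X=\{x:\|x\|_0\le k,\ \|x-\bar x\|_1\le r\}$$

contains all these points. Expand $\Xi=n(f-R)$ around $\bar x$ and use $\mathbb E\,\Xi(\bar x)=0$. Lemma 2 gives

$$\mathfrak d\le r\,\mathbb E\|\nabla\Xi(\bar x)\|_\infty+r^2\,\mathbb EM(\Xi)\lesssim\sqrt n\,\delta.$$

Work also on the event of Proposition 1(a), with $\epsilon=\sqrt\delta$ and $T\lesssim\sqrt{n\delta}$.

*Cheap exchanges produce a gain.* Condition on the sample. By (R2),

$$\|\partial_i\ell(x^\star;Z)-\partial_i\ell(\bar x;Z)\|_{\psi_2}\le2K\|x^\star-\bar x\|_1\lesssim\delta.$$

The two entries of $h_j$ have magnitude $a_j$. By (R4), the variable $\langle\nabla\ell(x^\star;Z),h_j\rangle$ therefore has variance at least $a_j^2/K$. Its $L^4$-norm is $\lesssim a_j$.

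After drawing the fresh observations, choose

$$J=\{j\le d:\langle\nabla\Xi_m(x^\star),h_j\rangle<0\}.$$

Applying Lemma 1 to each $j$ gives $\sqrt m\,\alpha\lesssim-\mathbb E\langle\nabla\Xi_m(x^\star),h_J\rangle$. The Taylor remainder of $\Xi_m$ is at most $2\alpha^2M(\Xi_m)$. Its expectation is $\lesssim\delta\sqrt m\,\alpha$, so it is absorbed by the linear term. Together with (7), this yields

$$G_m\ge\sqrt m\,\alpha/\Gamma-\Gamma\sqrt n\,\alpha^2$$

for a deterministic $\Gamma$ with $1\le\Gamma\lesssim1$.

Take the least power of two $m\ge1$ with $\sqrt m\ge2\Gamma^2\sqrt n\,\alpha$. Since $\alpha\lesssim\delta$, we have $m\le n$. Then $\sqrt m\,\alpha/(2\Gamma)\le G_m\le Tm/n$, and so

$$n\alpha\le2\Gamma T\sqrt m\le2\Gamma T+6\Gamma^3T\sqrt n\,\alpha.$$

The last term is at most $n\alpha/2$, because $T\lesssim\sqrt{n\delta}$. Thus failure of the margin implies $a_1\le\alpha\le t_0$ for a deterministic $t_0\lesssim\nu\sqrt\delta$. We may take $t_0\ge\nu\sqrt\delta$.

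**Step (b): $a_1$ is rarely small.** If $a_1\le t_0$, then $b_1\le2t_0$. There are at least $2k$ null indices, so at least half of them lie outside $F^\star$. For each of these, (4) gives $|\partial_if(\bar x)|\le t_1$, where $t_1\lesssim\nu\sqrt\delta$ is deterministic.

For a fixed $i$, conditions (R2) and (R4) and the Berry–Esseen theorem give

$$\mathbb P\big(|\partial_if(\bar x)|\le t_1\big)\lesssim t_1\sqrt n+\nu\lesssim\sqrt\delta.$$

By Markov's inequality, this event occurs for half of the null indices with probability $\lesssim\sqrt\delta$. This establishes (6). None of the excluded events depends on which minimizer was chosen.

**Step (c): convergence.** Run the iteration without its stopping rule, using any valid steps. By Lemma 4 and induction, every $F^{(t)}$ is admissible, and $F^{(t)}\supseteq S$ for $t\ge2$. Set

$$\varepsilon_t=\|(u^{(t)}-u^\star)_{S^c}\|_\infty,$$

so that $\varepsilon_1\le12\lambda\le1$.

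Let $t\ge2$ and suppose $d=|F^{(t)}\setminus F^\star|\ge1$. For $i\in F^\star\setminus F^{(t)}$ and $j\in F^{(t)}\setminus F^\star$, step (S2) gives $|u_i^\star|-|u_j^\star|\le2\varepsilon_{t-1}$. Choosing the largest such $|u_i^\star|$ and the smallest such $|u_j^\star|$ yields

$$24\mu da_1\le a_d-b_d\le2\varepsilon_{t-1}.\tag{8}$$

By (6), $b_1\le a_1$. So all such indices satisfy $|x_i^\star|\le a_1+2\varepsilon_{t-1}$ and $|x_j^{(t)}|\le a_1+\varepsilon_t$. Lemma 5, inequality (8) and $\mu k\le1/10$ now give

$$\varepsilon_t\le\mu d\,(3a_1+2\varepsilon_{t-1}+\varepsilon_t)\le\tfrac14\varepsilon_{t-1}+\tfrac15\varepsilon_{t-1}+\tfrac1{10}\varepsilon_t.$$

Hence $\varepsilon_t\le\varepsilon_{t-1}/2$. On the other hand, (8) requires $\varepsilon_{t-1}\ge12\mu a_1\ge n^{-2}$. It follows that $F^{(t)}=F^\star$ for some $t\le2\log_2n+3$.

At that time $x^{(t)}=x^\star$, and Lemma 5 gives $\varepsilon_t\le\mu a_1$. By (8), $F^{(t+1)}=F^\star$.

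The algorithm cannot stop earlier at another support, since repeating its last step forever would give a valid run that never reaches $F^\star$. Finally, the argument applies to every minimizer, and the output of a given run is a single vector. So the minimizer is unique. ∎

## D Proof of Theorem 2

We reduce from Minimum Bisection, which is NP-hard (Garey et al., 1976). Take a graph on $N$ vertices, with $N$ even and large, and let $\mathcal L$ be its Laplacian. Define

$$Q(z)=z^\top\mathcal Lz+N(\mathbf 1^\top z-N/2)^2.$$

Then $Q(\mathbf 1_U)=\operatorname{cut}(U)+N(|U|-N/2)^2$. If $|U|\ne N/2$, adding or removing any vertex so that $|U|$ moves toward $N/2$ lowers this value by at least 1. Also $0\preceq\nabla^2Q\preceq2N^2I$, and $\|\nabla Q\|_\infty\le4N^2$ on $[0,2]^N$.

**The losses.** Choose $n$ with $N^{12}\le n\le2^N$. Put

$$\tau=N^6/\sqrt n,\qquad\gamma=1/(4N^2),\qquad w_i=(-1)^i\,i\quad(1\le i\le N).$$

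Form $M=\lfloor2k/N\rfloor$ blocks $x_1,\dots,x_M$ of $N$ coordinates each. Among the remaining coordinates, assign $m_j=2\tau$ to $k-MN/2$ of them and $m_j=0$ to the rest. Let all $\xi$'s be independent standard Gaussians, and let $\zeta$ be an independent uniform sign. Define

$$\ell(x;Z)=\sum_{b=1}^M\Big[\tfrac12\|x_b-\tau\mathbf 1-\xi_bw\|^2+\gamma\zeta\tau^2Q(x_b/\tau)\Big]+\sum_{j\text{ remaining}}\tfrac12(x_j-m_j-\xi_j)^2.$$

Each loss has a constant Hessian between $I/2$ and $3I/2$, and $\nabla^2R=I$. We also have $|\partial_jR(0)|\le2\tau$, $|w_i|\ge1$, and $|w_i\pm w_j|\ge1$ for $i\ne j$. The problem is therefore $CN^6$-regular with $\bar x=0$ and $c\equiv1$.

**A good event.** Let bars denote sample means, and put $\omega=\gamma\bar\zeta$ and $\theta_b=\bar\xi_b/\tau$. With probability at least $0.44$, the following all hold:

1. $0.1\le\sqrt n\,\bar\zeta\le3$.
2. Every $|\bar\xi|$ is at most $C\sqrt{(\log n)/n}$. In particular, $\|\theta_bw\|_\infty\le N^{-4}$.
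3. Some block has $|\theta_b|\le\omega/(16N^2)$.

Indeed, item 1 has probability above $0.45$ for large $n$, and item 2 has probability $1-o(1)$. Given item 1, the blocks satisfy item 3 independently, each with probability at least $N^2/(C\sqrt n)$. Since $M\ge\sqrt n/N$, item 3 fails with probability at most $e^{-N/C}$.

**Every block selects a bisection.** Consider the penalized objective $f(x)+\frac{\tau^2}2\|x\|_0$, which separates over blocks. A remaining coordinate is selected exactly when $m_j=2\tau$.

In block $b$, write $x_b=\tau z$ and $y=\mathbf 1+\theta_bw$. Up to an additive constant and the factor $\tau^2$, the penalized cost of a support $U$ is

$$\tfrac12\sum_{i\in U}(1-y_i^2)+\omega\,q(U),\tag{9}$$

where $\omega\,q(U)$ is the minimum of $\frac12\|z-y_U\|^2+\omega Q(z)$ over $z$ supported on $U$. By convexity of $Q$,

$$Q(y_U)-\tfrac\omega2\|\nabla Q(y_U)\|^2\le q(U)\le Q(y_U).$$

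The gradient bound then gives $|q(U)-Q(\mathbf 1_U)|\le4/N+8\omega N^5\le1/4$.

Half of the entries of $w$ have each sign. If $|U|>N/2$, some $i\in U$ has $y_i\le1$, and removing it lowers (9). If $|U|<N/2$, some $i\notin U$ has $y_i\ge1$, and adding it lowers (9).

Every penalized minimizer therefore selects $N/2$ coordinates in each block, and $k$ in total. It follows that every minimizer of (1) also minimizes the penalized objective.

**Decoding.** In the block of item 3, the first term of (9) is at most $\omega/8$ in absolute value. The cost of a bisection $U$ is thus within $3\omega/8$ of $\omega\operatorname{cut}(U)$. Cuts are integers, so this block selects a minimum bisection.

Run the assumed algorithm and return the best bisection found in any block. It is optimal with probability at least $0.44-1/3>0.1$. All tolerances are inverse polynomial in $n$, so $O(\log n)$ bits per number suffice.

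For (a), take $n=N^{\lceil\max(12,7/\epsilon)\rceil}$. For (b), reduce 3-SAT on $q$ variables to a graph with $q\le N\le q^C$, and take $n=2^{\lceil\sqrt q\rceil}$. ∎

## E Proofs for Section 3

### Proof of Corollary 1

In the Gaussian case, condition each feature on $|\phi_j|\le2\sqrt L$. This changes the law of the sample by at most $1/n$ in total variation. In all cases the features are now independent, centered, sub-Gaussian and bounded by $C_B\sqrt L$. They have a common variance $\sigma_\phi^2=1-O(1/n)$.

Condition (R1) holds because $\nabla R(\bar x)=0$. Since $\partial_{ij}\ell=g''(\phi^\top x)\phi_i\phi_j$ and $|g''|,|g'''|\le1$, condition (R2) holds with $K=C_BL$.

For $x\in\mathcal B$ and a unit vector $v$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(\phi^\top v)^2\,\mathbf 1\{|\phi^\top x|\le C_B,\ |\phi^\top v|\le C_B\}\big]\ge1/4.\tag{10}$$

As $g''$ is positive and continuous, this proves the strong convexity in (R3). It also proves (R4) in the logistic model, where the gradient covariance at $\bar x$ equals $\nabla^2R(\bar x)$. In the linear model, (R4) follows from the lower bound on the conditional variance.

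Set $c(x)=\sigma_\phi^2\,\mathbb Eg''(\phi^\top x)$. This function is Lipschitz and is bounded above and below on $\mathcal B$. Let $x'$ be $x$ with its $i$th entry set to zero. Independence gives $\partial_{ij}R(x')=c(x')\mathbf 1\{i=j\}$. Replacing $x'$ by $x$ changes each side by at most $C_B|x_i|$, which completes (R3).

Finally, independence gives

$$-\partial_jR(0)=\bar x_j\,\mathbb E\Big[\phi_j^2\int_0^1g''(\phi^\top\bar x-t\phi_j\bar x_j)\,dt\Big].$$

By (10) with $v=e_j$, the expectation is at least $1/C_B$. Also $\partial_j\ell(0;Z)=\phi_j(g'(0)-y)$ has $\psi_2$-norm at most $C_B\sqrt L$. This proves (R5). ∎

### Proof of Theorem 3

We show that the strong coordinates are eventually always selected, and then project them out. Here $\lesssim$ hides powers of $L$, and we may assume $(s+1)\nu\le L^{-C_0}$.

Let $\bar F=\operatorname{supp}(\bar x)$, $S=\{j:|\bar x_j|\ge20\lambda\}$ and $\eta=n/(n-k)$. Let $A$ be the design matrix divided by $\sqrt{n-k}$, and put $V=I-A^\top A$. Set $u(x)=x-\eta\nabla f(x)$ and $x^\circ=x^{\bar F}$. Then

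$$u(x)-u(x^\circ)=V(x-x^\circ).$$

For $i\in\bar F$, let $z_i$ be the corresponding column of $A_{\bar F}(A_{\bar F}^\top A_{\bar F})^{-1}$. For $i\notin\bar F$, let $z_i$ be the component of $A_i$ orthogonal to the columns of $A_{\bar F}$. With probability at least $1-C/n$:

1. $\|V_{UU}\|\le1/10$ whenever $|U|\le3k$.
2. $\|u(x^\circ)-\bar x\|_\infty\le\lambda$.
3. $|\langle z_i,z_j\rangle-\mathbf 1\{i=j\}|\lesssim\nu$ for all $i,j$, and $|\langle z_i,A_j\rangle|\lesssim\nu$ for $i\in\bar F$, $j\notin\bar F$.

Item 1 is the Gaussian restricted isometry bound. Given such an $A$, each entry in item 2 is a centered Gaussian of variance $O(1/n)$.

For item 3, the Gram matrix of two $z$'s indexed in $\bar F$ is $n-k$ times an inverse Wishart matrix with $n-|\bar F|+2$ degrees of freedom. For two indices outside $\bar F$, it is a Wishart matrix with $n-|\bar F|$ degrees of freedom, divided by $n-k$. Mixed pairs are orthogonal, and $\langle z_i,A_j\rangle$ is conditionally Gaussian. Since $k-|\bar F|\le s\le\sqrt n$, standard tail bounds and a union bound give item 3.

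**Few errors remain.** For a $k$-set $F$, write

$$D=\bar F\setminus F,\qquad E=F\setminus\bar F,\qquad v=x^F-x^\circ,\qquad\Phi=\|x_D^\circ\|.$$

Every strong index in $D$ contributes at least $(19\lambda)^2$ to $\Phi^2$. Hence

$$|D|\le|E|\le s+\Phi^2/(19\lambda)^2.\tag{11}$$

We have $v_F=(Vv)_F+u(x^\circ)_E$ and $v_D=-x_D^\circ$. With (11), these give $\|v\|\le2(\Phi+\lambda\sqrt s)$.

Let primes refer to the next HTP support. Thresholding gives $\|u(x^F)_{D'}\|\le\|u(x^F)_{E'}\|$, so $\Phi'\le\lambda\sqrt{|E'|}+\|v\|/5$. Applying (11) again,

$$\Phi'\le\Phi/2+\tfrac32\lambda\sqrt s.$$

After $O(\log(n+\|\bar x\|))$ iterations, every iterate therefore has $\Phi\le4\lambda\sqrt s$. When $s=0$, this uses the fact that $\Phi<19\lambda$ implies $\Phi=0$.

An optimal support obeys the same bound. Indeed, $f(x^\star)\le f(x^\circ)$ gives $\Phi\le\|v\|\le3\lambda\sqrt{|E|}$, and (11) applies.

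**The strong coordinates are selected.** Suppose $\Phi\le4\lambda\sqrt s$. Then $|D\cup E|\le4s$ and $\|v\|\le10\lambda\sqrt s$. Define $\theta_i=(A^\top Av)_i$ on $D$, $\theta_i=v_i$ on $E$, and $\theta_i=0$ elsewhere. Since $A^\top Av$ vanishes on $F\cap\bar F$, we have $Av=\sum_i\theta_iz_i$. Taking inner products with $z_j$ or $A_j$ gives

$$(Vv)_j=\begin{cases}\displaystyle\sum_{i\in D}\theta_i\langle z_i,z_j\rangle-\theta_j-\sum_{i\in E}\theta_i\langle A_i,z_j\rangle,&j\in\bar F,\\[3mm]\displaystyle\theta_j-\sum_{i\in E}\theta_i\langle z_i,z_j\rangle-\sum_{i\in D}\theta_i\langle z_i,A_j\rangle,&j\notin\bar F.\end{cases}$$

By item 3, $\|Vv\|_\infty\lesssim\nu\|\theta\|_1\lesssim\nu s\lambda$. So $\|Vv\|_\infty\le\lambda$.

The entries of $|u(x^F)|$ are thus at least $18\lambda$ on $S$ and at most $2\lambda$ outside $\bar F$. Every later HTP support contains $S$. Every optimal support also contains $S$, since otherwise exchanging a null index for a missing strong one would lower $f$, by item 1. If $s=0$, the proof is complete.

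**Projection.** For $s\ge1$, minimize out the coordinates in $S$. By rotational invariance, the remaining objective is, up to a constant, $n'/n$ times a least-squares risk on $n'=n-k+s$ i.i.d. Gaussian observations. Its sparsity level is $s$, and its parameter $\bar x_{S^c}$ has entries below $20\lambda$.

The later iterates are exactly HTP iterates for this reduced problem, with step-size

$$\eta n'/n=1+s/(n-k)=1+O(\nu).$$

By Corollary 1, the second part of Theorem 1 applies to the reduced problem with $K=CL$, this step-size and any first support. The iterates therefore reach its unique minimizer in $O(\log n)$ further steps, except with probability $\lesssim(s^2/n)^{1/4}$. The step-size is constant, so an earlier stop would be permanent and can only occur at that minimizer. ∎
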